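# The Minimax Delay for Online Change-Point Detection in the Mean of High-Dimensional Data with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order, the smallest expected detection delay (EDD) for a change in the mean of high-dimensional normal data when both means and the covariance matrix are unknown. The average run length (ARL) must be at least $\gamma$ for every covariance matrix, and the dimension $p$ may be proportional to the window size $H$ or arbitrarily larger. The information number in Lorden's theorem is replaced by an explicit Kullback-Leibler divergence between two limiting spectral measures. A single max-type stopping rule with a closed-form threshold controls the ARL in finite samples and attains the bound for every limiting spectrum. When $p/H\to\infty$, the optimal delay has a phase transition at $\log\gamma=H/4$. When $p$ is proportional to $H$, it can be an arbitrarily small fraction of the delay associated with sum-of-squares statistics.

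## 1. Introduction

Suppose that independent observations $X_1,X_2,\ldots$ arrive one at a time and that their distribution changes after an unknown time $\tau$. A stopping rule should raise an alarm soon after $\tau$, while its ARL under no change is at least $\gamma$. When the two distributions are known, the best possible EDD is asymptotic to $\log\gamma$ divided by their Kullback-Leibler divergence. The CUSUM and Shiryayev-Roberts procedures attain this value (Lorden 1971; Pollak 1985; Lai 1998).

Unknown parameters are well understood in fixed dimension. Pollak and Siegmund (1991) treated an unknown initial normal mean by means of a training sample. Saha and Ramdas (2026) obtained first-order optimal rules when both distributions are unknown but fixed, and the pre-change stretch is much longer than $\log\gamma$.

Less is known in high dimension. Chan (2017) found sharp constants for sparse changes in independent streams, and Chen, Wang and Samworth (2022) gave delay bounds that adapt to sparsity. Malinas et al. (2025) found the best shrinkage estimator to insert in a CUSUM procedure when the pre-change distribution is known. For the related two-sample problem, H. Li et al. (2020), Robinson and Latimer (2025) and Wang (2027) optimized power at a fixed level, within classes of quadratic forms or under spiked models.

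Our starting point is Li (2021). There the observations are $N_p(\mu_0,\Sigma)$ up to time $\tau$ and $N_p(\mu_1,\Sigma)$ afterwards, with all parameters unknown. Li proposed max-type and sum-type rules, computed on a moving window of size $H$, as analogs of the CUSUM and Shiryayev-Roberts procedures. Put $\delta=\mu_1-\mu_0$ and $\Delta=|\delta|$. The leading terms of Li's ARL and EDD formulas suggest for the max-type rule the delay
$$D_0=2\{\operatorname{tr}(\Sigma^2)\log\gamma\}^{1/2}/\Delta^2. \tag{1.1}$$
The optimality of the classical procedures has no counterpart in that paper. The difficulty is that $\Sigma$ cannot be estimated consistently, yet the data carry usable information about it.

This article proves such an optimality theorem. We identify the minimax delay, including its constant, and construct a rule that attains it. The lower bound places no restriction on the form of the detection statistic. It covers exponentially large ARLs, where the alternatives are not local and a quadratic approximation of the likelihood ratio gives the wrong answer.

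Section 2 defines the stopping rule, and Section 3 states the main results. Section 4 evaluates the optimal delay and compares it with (1.1). Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. A Spectral Max-Type Stopping Rule

The first $H$ observations form the training sample, so $\tau\ge H$. Time is counted from the end of this sample. The window at time $m\ge1$ is $X_{m+1},\ldots,X_{m+H}$.

Let $n=H-1$, and let $Q$ be an $n\times H$ matrix whose rows are orthonormal and orthogonal to $(1,\ldots,1)$. Define
$$Y_m=Q(X_{m+1},\ldots,X_{m+H})',\qquad v_d=Qc_d/|Qc_d|,\quad 1\le d\le n,$$
where $c_d\in\mathbb R^H$ is the indicator of the last $d$ positions. If exactly $d$ observations in the window come after the change, then
$$Y_m=Z+v_d\eta',\qquad \eta=\{d(H-d)/H\}^{1/2}\delta, \tag{2.1}$$
where $Z$ has independent $N_p(0,\Sigma)$ rows.

Write $G=YY'$ for a matrix $Y$ of this kind. Li's U-statistic is obtained from $v_d'Gv_d$ by removing diagonal terms and adjusting the weights. The quantity $v_d'Gv_d$ is the first moment of the distribution of $v_d$ over the eigenspaces of $G$. We use the whole distribution.

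Let $K=\lceil(\log\gamma)^{1/2}\rceil$. Arrange the positive eigenvalues of $G$ in decreasing order, and cut them into $K$ consecutive groups whose sizes differ by at most one. The zero eigenvalues form one more group. Empty groups are dropped. Let $P_k$ be the projection on the eigenvectors of group $k$, and let $n_k$ be its rank. For a unit vector $v$, put $w_k=|P_kv|^2$ and
$$W(Y,v)=W(w)=\frac12\sum_k n_k\log\frac{n_k}{nw_k}. \tag{2.2}$$
The proposed rule is
$$T^*=\inf\Big\{m\ge1:\max_{1\le d\le n}W(Y_m,v_d)>\lambda_\gamma\Big\},\qquad \lambda_\gamma=\big\{\sqrt{\log(2H\gamma)}+\sqrt{2K+2}\big\}^2. \tag{2.3}$$
Each step needs one eigendecomposition, which is shared by all $d$. No functional of $\Sigma$ is estimated.

Formula (2.2) is Bartlett's (1937) statistic for equality of variances, applied to the coordinates of $v$ in the eigenbasis of $G$. Its calibration rests on the spherical symmetry used in the exact tests of Läuter (1996) and Langsrud (2005).

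**Proposition 1.** *(a) If $Y$ has independent $N_p(0,\Sigma)$ rows with $\Sigma$ positive definite, then the law of $W(Y,v)$ does not depend on $\Sigma$ or $v$. For $x>0$,*
$$P\{W(Y,v)>(\sqrt x+\sqrt{2K+2})^2\}\le e^{-x}.$$

*(b) Let $P_1,\ldots,P_M$ be nonzero orthogonal projections with sum $I_n$, let $w$ be a positive probability vector, and let $u$ be uniform on the unit sphere. For an absolute constant $c\in(0,1)$,*
$$P\Big\{\max_k\big|\log(|P_ku|^2/w_k)\big|\le1/n\Big\}\ge(c/n)^Me^{-W(w)}.$$

## 3. Asymptotic Results

### 3.1 Average run length (ARL)

Let $P_\infty$ and $E_\infty$ refer to the model with no change. Let $\mathcal C_\gamma$ be the class of stopping rules $T\ge1$ such that, for every $\mu_0$ and every positive definite $\Sigma$,
$$E_\infty(T)\ge\gamma,\qquad P_\infty(T\le H)\le2H/\gamma. \tag{3.1}$$
The second inequality is a local false alarm constraint in the spirit of Lai (1998). It prevents a rule from concentrating its false alarms at the start of monitoring.

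A *moving-window rule* is one of the form $\inf\{m\ge1:(X_{m+1},\ldots,X_{m+H})\in A\}$, where $A$ is any measurable set. For these rules the second inequality in (3.1) is automatic.

**Theorem 1.** *Let $p\ge1$, $H\ge2$ and $\gamma>1$. Every moving-window rule whose ARL is at least $\gamma$ for all $(\mu_0,\Sigma)$ belongs to $\mathcal C_\gamma$. The rule $T^*$ belongs to $\mathcal C_\gamma$, and $P_\infty(T^*\le m)\le m/(2\gamma)$ for all $m$.*

### 3.2 Expected detection delay (EDD)

We use the supremum conditional EDD
$$\mathcal D(T)=\sup_{\mu_0,\,O}\ \sup_{\tau\ge H}E_\tau\{T-(\tau-H)\mid T>\tau-H\}.$$
Here $O$ ranges over the $p\times p$ orthogonal matrices, and the expectation is taken with change $O\delta$ and covariance $O\Sigma O'$. A competing rule may therefore know everything about $(\delta,\Sigma)$ except the orientation of the coordinate system. For rules invariant under shifts and rotations, such as $T^*$ and those of Li (2021), the first supremum has no effect.

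Let $\sigma_1,\ldots,\sigma_p$ be the eigenvalues of $\Sigma$, and let $\delta_1,\ldots,\delta_p$ be the coordinates of $\delta$ in a corresponding orthonormal eigenbasis. All quantities depend on $H\to\infty$.

**(C1)** $H/p\to y^2$ with $0\le y<\infty$, $\ \log\gamma/\log H\to\infty$, and $(\log\gamma)/H\to\ell\in[0,\infty)$.

**(C2)** The $\sigma_j$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to $F$. The distribution that puts mass $\delta_j^2/\Delta^2$ at $\sigma_j$ converges weakly to $\Theta$.

The next condition says that the change is spread over many eigenvectors. It is needed only when $\ell=0$.

**(C3)** $\sum_j\delta_j^8=O(\Delta^8/p^3)$, and $\Theta$ has a bounded density with respect to $F$.

Let $\rho$ be the centered and scaled Marčenko-Pastur law associated with $(y,F)$. For $\operatorname{Im}z>0$, its Cauchy transform $g(z)=\int(z-x)^{-1}d\rho(x)$ is the unique solution with $\operatorname{Im}g<0$ of
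$$z=\frac1g+\int\sigma^2g_\sigma\,dF(\sigma),\qquad g_\sigma=\frac1{1/g-y\sigma}. \tag{3.2}$$
For $y=0$, $\rho$ is the semicircle law with variance $m_2=\int\sigma^2dF$. For $y>1$, it has an atom at $x_0=-y^{-1}\int\sigma\,dF$. On the real line $g$ denotes the boundary value, with $1/g=0$ at the atom. Put
$$a=\int g_\sigma\,d\Theta(\sigma),\qquad b=y\int\sigma|g_\sigma|^2d\Theta(\sigma),\qquad h=2\operatorname{Re}a+b.$$
The information numbers of the problem are
$$I(\theta)=\frac12\int\log\frac{|1-\theta a(x)|^2}{1+\theta b(x)}\,d\rho(x),\qquad J=\int h^2d\rho. \tag{3.3}$$

**Proposition 2.** *Assume (C1) and (C2). Then $I$ is a continuous, strictly increasing map of $(0,\infty)$ onto itself. Under (C3), $1/m_2\le J<\infty$, with equality on the left if and only if $y=0$ or $d\Theta=\sigma^2dF/m_2$.*

Define
$$D=\frac{\sqrt{Hp}}{\Delta^2}\,I^{-1}(\ell)\quad\text{if }\ell>0,\qquad D=\frac2{\Delta^2}\Big(\frac{p\log\gamma}{J}\Big)^{1/2}\quad\text{if }\ell=0. \tag{3.4}$$
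The following is the main result.

**Theorem 2.** *Assume (C1) and (C2), and also (C3) if $\ell=0$. If $D\to\infty$ and $D/H\to0$, then*
$$\inf_{T\in\mathcal C_\gamma}\mathcal D(T)=D\{1+o(1)\}\qquad\text{and}\qquad\mathcal D(T^*)=D\{1+o(1)\}.$$

Thus $T^*$ is first-order minimax among all moving-window rules with ARL at least $\gamma$. It is also first-order minimax among all rules with unlimited memory that satisfy (3.1).

### 3.3 The underlying testing problem

Theorem 2 rests on the exact error exponent for testing a high-dimensional mean with unknown covariance. Let $Y=Z+v\eta'$ be an $n\times p$ matrix as in (2.1), where $v$ is a known unit vector and $\eta$ is a multiple of $\delta$. The one-sample and two-sample problems both reduce to this form. Assume $n\to\infty$, $n/p\to y^2$ and (C2). Put $\theta_n=|\eta|^2/\sqrt{np}$, and consider two cases.

- **Case I:** $\theta_n\to\theta\in(0,\infty)$. Set $L_n=nI(\theta)$.
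- **Case II:** $\theta_n\to0$, $\ n\theta_n^2/\log n\to\infty$, and (C3) holds. Set $L_n=nJ\theta_n^2/4$.

**Theorem 3.** *In either case the following hold for every $\varepsilon>0$.*

*(a) If $K\to\infty$, then $P\{W(Y,v)\ge(1-\varepsilon)L_n\}\to1$.*

*(b) Suppose a sequence of tests has rejection probability at most $e^{-(1+\varepsilon)L_n}$ whenever the mean is zero and the covariance is $O(\Sigma+\eta\eta'/n)O'$ with $O$ orthogonal. Then its power at $(O\eta,O\Sigma O')$, averaged over Haar distributed $O$, tends to zero.*

Part (b) combines two observations. First, if $v$ is replaced by a random normal vector, a shift in the mean becomes a sample with no change and one extra spike in the covariance. Second, a small amount of added noise makes any test Lipschitz, and a Lipschitz invariant test cannot distinguish eigenvectors whose eigenvalues are close. Only the group weights $w_k$ then remain.

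Smoothing a test by a semigroup is a known device for converse theorems; see Liu, van Handel and Verdú (2020). The statistic $W$ plays the role of Hoeffding's (1965) universal test. We show below that $2I(\theta)$ is the divergence of $\rho$ from the limiting spectral measure at $v$. This reversed divergence is familiar from large deviations of spectral measures (Gamboa, Nagel and Rouault 2016).

## 4. Comparison of EDDs

Let
$$i(s)=s^2/4\quad(s\le1),\qquad i(s)=\log s+1/(4s^2)\quad(s>1).$$

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(a) If $p/H\to\infty$, then $D/D_0\to1$ for $\ell\le1/4$, and $D/D_0\to i^{-1}(\ell)/(2\sqrt\ell)>1$ for $\ell>1/4$.*

*(b) If $\Sigma=I_p$ and $0<y\le1$, then*
$$I(\theta)=\frac{\theta y-\log(1+\theta y)}{2y^2}\quad(\theta\le1),\qquad I(\theta)=I(1/\theta)+\frac12\log\frac{\theta(\theta+y)}{1+\theta y}\quad(\theta>1).$$

*(c) If $\ell=0$ and $y>0$, then $D/D_0\to(Jm_2)^{-1/2}$. This limit is less than one unless $d\Theta=\sigma^2dF/m_2$, and it can be arbitrarily small.*

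When $p/H\to\infty$, the delay (1.1) is therefore the minimax value exactly when the window is asymptotically at least $4\log\gamma$. With a shorter window, no rule in $\mathcal C_\gamma$ achieves it. The ratio in (a) is about $1.3$, $2.6$ and $5.8$ at $\ell=1,2,3$, and it grows like $e^\ell/(2\sqrt\ell)$.

The transition occurs where the change produces an outlying eigenvalue of $G$, as in Baik, Ben Arous and Péché (2005). The function $i$ is also the mutual information of the spiked Wigner model with a normal prior (Lelarge and Miolane 2019).

Part (c) describes the opposite effect. When $p$ is comparable to $H$, the sample eigenvectors are informative enough to improve on (1.1), although they are inconsistent.

## 5. Conclusion and discussion

We have obtained the counterpart of Lorden's theorem for the model of Li (2021), together with a rule that attains the bound without knowing any parameter.

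The lower bound uses false alarm control only at rotations of $\Sigma+\eta\eta'/n$. These matrices have bounded eigenvalues when $y>0$. When $y=0$ and $\ell>0$, they have one eigenvalue of order $\sqrt{p/H}$. The loss in Corollary 1(a) is the price of keeping the ARL valid in the presence of such a factor.

The results are of first order, and no numerical study is reported. Normality is used both in the calibration and in the lower bound. We do not treat ARLs that are polynomial in $H$, or changes that violate (C3) when $\ell=0$.

## Appendix: Technical Details

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. By the log-sum inequality, merging groups cannot increase $W$.

### A.1. Proof of Proposition 1

The law of $Y$ is unchanged by an orthogonal transformation on the left. We may therefore replace $v$ by an independent uniform vector $u$. Then $(|P_ku|^2)_k$ has the law of $(V_k/\sum_jV_j)_k$, where the $V_k$ are independent $\chi^2_{n_k}$ variables.

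(a) Since $\log s\le s-1$,
$$W\le\sum_k\frac{n_k}2\Big(\frac{V_k}{n_k}-1-\log\frac{V_k}{n_k}\Big).$$
By the two Chernoff bounds, each summand exceeds $x$ with probability at most $2e^{-x}$. Hence $W$ is stochastically smaller than $(K+1)\log2+\chi^2_{2K+2}/2$. The claim follows from $P(\chi_r^2>r+2\sqrt{rx}+2x)\le e^{-x}$ (Laurent and Massart 2000).

(b) The event occurs if $nw_k\le V_k\le nw_ke^{1/n}$ for all $k$. By Stirling's formula, the density of $\log V_k$ at $\log s$ is at least $c(s/n_k)^{n_k/2}e^{(n_k-s)/2}$. The $k$th condition thus has probability at least
$$(c/n)(nw_k/n_k)^{n_k/2}e^{(n_k-nw_k)/2}.$$
Multiply over $k$ and use $\sum_k(n_k-nw_k)=0$. ∎

### A.2. Proof of Theorem 1

For a moving-window rule, consider the events that an alarm occurs in $\{2jH+1,\ldots,2jH+H\}$, for $j\ge0$. They are independent, and each has probability $P_\infty(T\le H)$. Hence $E_\infty(T)\le2H/P_\infty(T\le H)$, which gives the first claim.

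Let $q$ be the probability that a given window triggers (2.3) under no change. Proposition 1(a) and a union bound give $q\le1/(2\gamma)$. Therefore $P_\infty(T^*\le m)\le m/(2\gamma)$ and $E_\infty(T^*)\ge\sum_{m\ge0}\{1-m/(2\gamma)\}_+\ge\gamma$. ∎

### A.3. Limits of the spectral measures

We work in the setting of Section 3.3. Put $\tilde G=\{YY'-\operatorname{tr}(\Sigma)I_n\}/\sqrt{np}$, and define $\tilde G_0$ in the same way from $Z$. With $\zeta=Z\eta/\sqrt{np}$,
$$\tilde G=\tilde G_0+\theta_nvv'+v\zeta'+\zeta v'. \tag{A.1}$$
Define $\rho_n$ and $\nu_n$ by $\int\chi\,d\rho_n=n^{-1}\operatorname{tr}\chi(\tilde G)$ and $\int\chi\,d\nu_n=v'\chi(\tilde G)v$. The statistic $W$ is a function of $(\rho_n,\nu_n)$.

The law of this pair is unchanged in the *symmetrized model*. In that model $\Sigma$ is diagonal, $v$ is uniform on the sphere, and the coordinates $\eta_j$ receive independent random signs, all independently of $Z$. We use it from now on.

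We need the following published results, stated in our scaling.

- **(R1)** The empirical spectral distribution of $\tilde G_0$ converges weakly in probability to the law $\rho$ characterized by (3.2). See Silverstein and Bai (1995) for $y>0$, and Wang and Paul (2014) for $y=0$.
- **(R2)** For $y>0$, $g$ extends continuously to $\mathbb R\setminus\{x_0\}$. The law $\rho$ consists of the density $\rho'=-\operatorname{Im}g/\pi$ and the mass $(1-y^{-2})_+$ at $x_0$ (Silverstein and Choi 1995). For the semicircle law the same holds with no exceptional point.
- **(R3)** Let $y>0$, $\operatorname{Im}z>0$ and $\omega=\operatorname{tr}\Sigma+z\sqrt{np}$. For deterministic unit vectors $e$, the difference $\omega e'(\omega I_p-Z'Z)^{-1}e-e'\{I_p-yg(z)\Sigma\}^{-1}e$ tends to zero in probability (Rubio and Mestre 2011).

We also use two standard consequences of Bernstein's inequality for normal quadratic forms. The first follows from a $1/4$-net of the sphere. For each $C_0$ there is a $C$, not depending on $\theta_n$, such that
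$$P\{\|\tilde G_0\|\le C,\ \ |\zeta|^2\le C\theta_n\sqrt{n/p}\}\ge1-3e^{-C_0n}. \tag{A.2}$$
The second follows by writing a uniform vector $u$ as a normalized normal vector. If $N$ is symmetric with $\|N\|\le B$ and $\operatorname{tr}N^2\le ns^2$, then
$$P(|u'Nu-n^{-1}\operatorname{tr}N|>x)\le3\exp\{-cn\min(x^2/s^2,\ x/B,\ 1)\}. \tag{A.3}$$

In Case II, condition (C3), Hölder's inequality and $n=O(p)$ give
$$\sum_j\eta_j^{2r}\le Cn\theta_n^r,\qquad r=2,3,4. \tag{A.4}$$

**Lemma 1.** *In Case II there is a $C_1$ such that, for all fixed $s,B>0$, all large $n$, and every symmetric matrix $N=N(Y)$,*
$$P\{\|N\|\le B,\ \operatorname{tr}N^2\le ns^2,\ |v'Nv-n^{-1}\operatorname{tr}N|>C_1s\theta_n\}\le2e^{-n\theta_n^2}.$$

*Proof.* Let $P_0$ be the law of $(Z,v)$. The law of $(Y,v)$ has density
$$\prod_je^{-\eta_j^2/(2\sigma_j)}\cosh\{\eta_j(Y'v)_j/\sigma_j\} \tag{A.5}$$
with respect to $P_0$. Its second moment under $P_0$ is $\prod_j\cosh(\eta_j^2/\sigma_j)\le e^{Cn\theta_n^2}$, by (A.4). Under $P_0$, $v$ is independent of $N$. By (A.3), the event has $P_0$-probability at most $3\exp(-cC_1^2n\theta_n^2)$ for large $n$. Apply the Cauchy-Schwarz inequality and take $C_1$ large. ∎

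**Lemma 2.** *In both cases $\rho_n\to\rho$ weakly in probability.*

*In Case I, $\nu_n$ converges weakly in probability to a probability measure $\nu_\theta$. The part of $\nu_\theta$ that is absolutely continuous with respect to $\rho$ has density $r_\theta=(1+\theta b)/|1-\theta a|^2$. In particular, $\int r_\theta\,d\rho\le1$ and $2I(\theta)=\mathrm{KL}(\rho\,\|\,\nu_\theta)$.*

*In Case II, $h\,d\rho$ has Cauchy transform $ga$. For every bounded, $\rho$-almost everywhere continuous $\chi$,*
$$\theta_n^{-1}\int\chi\,d(\nu_n-\rho_n)\to\int\chi h\,d\rho\quad\text{in probability}. \tag{A.6}$$

*Proof.* The perturbation in (A.1) has rank at most two. It changes the normalized trace of the resolvent by $O(1/n)$, so (R1) gives the first claim.

Fix $z$ with $\operatorname{Im}z>0$ and put $R=(zI_n-\tilde G_0)^{-1}$. The Woodbury formula gives
$$v'(zI_n-\tilde G)^{-1}v=\frac{v'Rv}{(1-v'R\zeta)^2-v'Rv\,(\theta_n+\zeta'R\zeta)}. \tag{A.7}$$
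Since $v$ is independent of $(R,\zeta)$, we have $v'Rv=n^{-1}\operatorname{tr}R+O_P(n^{-1/2})$ and $v'R\zeta=O_P(n^{-1/2})$. Moreover,
$$\theta_n+\zeta'R\zeta=\frac{\omega\,\eta'(\omega I_p-Z'Z)^{-1}\eta}{\sqrt{np}}=\theta_n\{a/g+o_P(1)\}.$$
For $y>0$ the last equality is (R3). For $y=0$ it holds because $a=g$ and $|\zeta|^2=o_P(\theta_n)$.

In Case I, (A.7) converges to $g/(1-\theta a)$. By (A.2), this limit is the Cauchy transform of a compactly supported probability measure $\nu_\theta$. Its reciprocal is $1/g-\theta\int(1+y\sigma g_\sigma)d\Theta$. Since $\operatorname{Im}g_\sigma=-|g_\sigma|^2\operatorname{Im}(1/g)$, the reciprocal has imaginary part $(1+\theta b)\operatorname{Im}(1/g)$. Hence
$$\operatorname{Im}\{g/(1-\theta a)\}=r_\theta\operatorname{Im}g. \tag{A.8}$$
Stieltjes inversion identifies the density on $\{\rho'>0\}$. At the atom $a=-b$, so the ratio of the two masses is $1/(1-\theta a)=r_\theta$.

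In Case II, $n^{-1/2}=o(\theta_n)$. Expanding (A.7) shows that the Cauchy transform of $(\nu_n-\rho_n)/\theta_n$ converges to $ga$. Let $\mathcal R$ be the real span of the real and imaginary parts of the functions $x\mapsto(z-x)^{-1}$. This space is dense in $L^2(\rho)$. For $\chi\in\mathcal R$, the left side of (A.6) has a constant limit, whose modulus is at most $C_1\|\chi\|_{L^2(\rho)}$ by Lemma 1.

By the Riesz representation theorem, the limit is $\int\chi\tilde h\,d\rho$ for some $\tilde h\in L^2(\rho)$, and $\tilde h\,d\rho$ has Cauchy transform $ga$. Differentiating (A.8) at $\theta=0$ gives $\operatorname{Im}(ga)=h\operatorname{Im}g$, and $a=h$ at the atom. Thus $\tilde h=h$. For general $\chi$, approximate in $L^2(\rho)$ by an element of $\mathcal R$ and apply Lemma 1 to the difference. ∎

### A.4. Proof of Proposition 2

On $\{\rho'>0\}$ we have
$$\int\sigma^2|g_\sigma|^2dF=1,\qquad |g_\sigma|\le C(1+1/\rho'). \tag{A.9}$$
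The first identity is the imaginary part of (3.2). The second follows from the first if $y=0$, and from $y\sigma g_\sigma=(1-y\sigma g)^{-1}-1$ if $y>0$.

Since $\rho$ has compact support and $s\log(1+1/s)\le1$, the function $\log(1+|a|)$ is $\rho$-integrable. Now $0\le I(\theta)\le\int\log(1+\theta|a|)d\rho$. Hence $I$ is finite and $I(0+)=0$.

Direct differentiation gives
$$-\theta\frac{\partial}{\partial\theta}\log r_\theta=1-r_\theta+\frac{\theta^2|a+b|^2}{(1+\theta b)|1-\theta a|^2}.$$
We have $0\le\int r_\theta\,d\rho\le1$. The last term is positive on $\{\rho'>0\}$, because $\operatorname{Im}a\ne0$ there. Integrating against $d\rho\,d\theta/\theta$ shows that $I$ is continuous and strictly increasing. Also $2I(\theta)\ge\int(r_\theta-1-\log r_\theta)d\rho$, and $r_\theta\to0$ as $\theta\to\infty$. Fatou's lemma gives $I(\theta)\to\infty$.

Under (C3), the first identity in (A.9) shows that $a$, $b$ and $h$ are bounded, so $J<\infty$. The Cauchy transforms of $h\,d\rho$ and $x\,d\rho$ are, respectively,
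$$g^2\int\frac{d\Theta}{1-y\sigma g}\qquad\text{and}\qquad zg-1=g^2\int\frac{\sigma^2dF}{1-y\sigma g}.$$
Expansion at infinity gives $\int xh\,d\rho=1$ and $\int x^2d\rho=m_2$. By the Cauchy-Schwarz inequality, $Jm_2\ge1$, with equality exactly when $h=x/m_2$. Comparing the two power series in $g$, this happens exactly when $y=0$, or when $d\Theta$ and $\sigma^2dF/m_2$ have the same moments and so coincide. ∎

We also need to know that removing a little noise does not increase the information much. A superscript $t$ refers to the model with $\Sigma-tI_p$ in place of $\Sigma$. For small $t>0$ this model inherits (C2) and (C3).

**Lemma 3.** *We have $\limsup_{t\downarrow0}I^t(\theta)\le I(\theta)$. Under (C3), $J^t\to J$.*

*Proof.* Let $z_t(\cdot)$ be the right side of (3.2) for the shifted spectrum, regarded as an analytic function on the lower half-plane. It converges locally uniformly to $z_0(\cdot)$. Fix $x\ne x_0$ with $\rho'(x)>0$. By Hurwitz's theorem there are points $s_t\to g(x)$ with $z_t(s_t)=x$.

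By the open mapping theorem, $s_t$ is a limit of points $s$ with $\operatorname{Im}z_t(s)>0$. At these points $g^t\{z_t(s)\}=s$, by uniqueness in (3.2). Then (R2) gives $g^t(x)=s_t$ for small $t$. Thus $g^t\to g$ almost everywhere on $\{\rho'>0\}$.

The densities $(\rho^t)'$ all have the same total mass, so they converge to $\rho'$ in $L^1(dx)$ by Scheffé's argument. Their supports lie in a fixed bounded interval. The contributions of the atom to (3.3) are continuous in $t$, because $g_\sigma=-1/(y\sigma)$ there.

By (A.9),
$$-(\rho^t)'\log r_\theta^t\le C(\rho^t)'+2(\rho^t)'\log\{1+1/(\rho^t)'\}.$$
The right side converges in $L^1(dx)$ to a function that vanishes on $\{\rho'=0\}$. The left side converges almost everywhere on $\{\rho'>0\}$. Fatou's lemma proves the first claim. Under (C3) the functions $h^t$ are uniformly bounded, which proves the second. ∎

### A.5. Proof of Theorem 3(a)

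For positive numbers $\psi_k$, the inequality $\log s\le s-1$ gives
$$\frac2nW(w)\ge1+\sum_k\frac{n_k}n\log\psi_k-\sum_kw_k\psi_k. \tag{A.10}$$
Let $\chi$ be smooth with compact support. Define $\underline\chi$ on the eigenvalues of $\tilde G$ as the minimum of $\chi$ over the group containing the eigenvalue. Each group coming from positive eigenvalues of $G$ has size $o(n)$, and $\chi$ is constant on the remaining group. Since $\chi$ has bounded variation,
$$\int|\chi-\underline\chi|\,d\rho_n\to0\quad\text{uniformly in }Y. \tag{A.11}$$

In Case I, take $\psi=\exp(\underline\chi)$ in (A.10). Lemma 2 gives
$$2W/n\ge1+\int\chi\,d\rho-\int e^\chi d\nu_\theta+o_P(1).$$
By the variational formula for relative entropy, the supremum of the constant term over $\chi$ is $\mathrm{KL}(\rho\|\nu_\theta)=2I(\theta)$.

In Case II, take $\psi=1-\theta_n\underline\chi$. Lemma 1 and (A.11) give $\int(\chi-\underline\chi)d(\nu_n-\rho_n)=o_P(\theta_n)$. By (A.6),
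$$2W/n\ge\theta_n^2\Big\{\int\chi h\,d\rho-\frac12\int\chi^2d\rho+o_P(1)\Big\}.$$
Let $\chi$ approach $h$ in $L^2(\rho)$. ∎

### A.6. Proof of Theorem 3(b)

Case II requires a preliminary bound. Given $Y$, the density of $v$ on the sphere is proportional to (A.5). The spherical gradient of its logarithm is
$$S=(I_n-vv')Y\psi,\qquad\psi_j=(\eta_j/\sigma_j)\tanh\{\eta_j(Y'v)_j/\sigma_j\}.$$

**Lemma 4.** *In Case II, for every continuous $\chi:\mathbb R\to[0,1]$,*
$$\limsup_n\,(n\theta_n)^{-2}E\{S'\chi(\tilde G)S\}\le C\Big(\int\chi^2d\rho\Big)^{1/2},$$
*where $C$ does not depend on $\chi$.*

*Proof.* Let $Z_j$ be the $j$th column of $Z$, and put $\Xi=\sum_j(\eta_j/\sigma_j)^2(Z_jZ_j'-\sigma_jI_n)$. Since $\tanh$ is 1-Lipschitz and $|\tanh s-s|\le s^2$,
$$E\{\psi_j-(\eta_j/\sigma_j)^2Z_j'v\}^2\le C\eta_j^6.$$
Given $v$, the matrix $(I_n-vv')Y=(I_n-vv')Z$ is independent of $(Z'v,\eta)$. Also $E(v'\Xi v)^2\le C\sum_j\eta_j^4$. By (A.4),
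$$E|S-\Xi v|^2\le Cn\sum_j\eta_j^6+C\sum_j\eta_j^4=o(n^2\theta_n^2).$$

The summands of $\Xi$ are independent and centered, and $E(Z_jZ_j'-\sigma_jI_n)^2=(n+1)\sigma_j^2I_n$. Expand the fourth power and use $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ for symmetric $A$ and $B$. This gives
$$E\operatorname{tr}\Xi^4\le Cn^3\Big(\sum_j\eta_j^4\Big)^2+Cn^4\sum_j\eta_j^8\le Cn^5\theta_n^4.$$
In particular, $E|\Xi v|^4\le E(v'\Xi^4v)\le C(n\theta_n)^4$.

By (A.1), (A.2) and polynomial approximation, $\|\chi(\tilde G)-\chi(\tilde G_0)\|\to0$ in probability. Up to $o(n^2\theta_n^2)$, the expectation in the lemma therefore equals
$$E\{v'\Xi\chi(\tilde G_0)\Xi v\}=n^{-1}E\operatorname{tr}\{\chi(\tilde G_0)\Xi^2\}\le\{n^{-1}E\operatorname{tr}\chi^2(\tilde G_0)\}^{1/2}(n^{-1}E\operatorname{tr}\Xi^4)^{1/2}.$$
Now apply (R1). ∎

Suppose that tests $\phi_0$ have size at most $\alpha=e^{-(1+\varepsilon)L_n}$ on the stated set, and average power at least $\beta>0$ along a subsequence. Choose $\kappa>0$ with $2\kappa+8\kappa^2<\varepsilon$. By Lemma 3, fix a small $t>0$ such that $L_n^t\le(1+\kappa)L_n$. Constants below may depend on $t$. In both cases $L_n$ is of order $n\theta_n^2$.

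**Step 1: symmetrization and smoothing.** For an $n\times p$ matrix $A$ and a unit vector $u$, put
$$\phi(A,u)=E\,\phi_0\{U(A+\sqrt t\,N)O\}.$$
Here $N$ has independent standard normal entries, $O$ is Haar distributed, and $U$ is uniform among the orthogonal matrices that send $u$ to the known vector of the testing problem. Then $\phi(RAO,Ru)=\phi(A,u)$ for all orthogonal $R$ and $O$.

For the rest of this proof, $(Y,v)$ follows the symmetrized model with covariance $\Sigma-tI_p$. The symbols $Z,G,\tilde G,\rho,\nu_\theta,h$ and $S$ refer to that model. The added noise restores the covariance $\Sigma$, so
$$E\phi(Y,v)\ge\beta. \tag{A.12}$$

Put $f=\Phi^{-1}\circ\phi$, where $\Phi$ is the standard normal distribution function. The Neyman-Pearson lemma for a normal shift gives $|f(A_1,u)-f(A_2,u)|\le t^{-1/2}\|A_1-A_2\|_F$. With $G_i=A_iA_i'$,
$$\min_O\|A_1O-A_2\|_F^2=\operatorname{tr}G_1+\operatorname{tr}G_2-2\|G_1^{1/2}G_2^{1/2}\|_*\le\|G_1^{1/2}-G_2^{1/2}\|_F^2.$$
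By invariance on the right,
$$|f(A_1,u)-f(A_2,u)|\le C\|G_1^{1/2}-G_2^{1/2}\|_F. \tag{A.13}$$
Since $f(Y,R'u)=f(RY,u)$, it follows that
$$|f(Y,R'u)-f(Y,u)|\le C\|RG^{1/2}-G^{1/2}R\|_F. \tag{A.14}$$

Choose $B$ so that $\mathcal E=\{\|\tilde G\|\le B\}$ has probability tending to one. On $\mathcal E$, the eigenvalues of $G^{1/2}$ lie in an interval of length $C\sqrt n$. Any two unit vectors $u_1,u_2$ are related by an orthogonal $R$ with $\|R-I\|_F\le\sqrt2|u_1-u_2|$. A commutator is unchanged when a multiple of the identity is subtracted from either factor. Thus, on $\mathcal E$,
$$|f(Y,u_1)-f(Y,u_2)|\le C\sqrt n\,|u_1-u_2|. \tag{A.15}$$

For a large integer $M$, cut $[-B,B]$ into intervals $A_1,\ldots,A_M$. Take pieces of nearly equal length in $x$ if $y=0$, and in $(x-x_0)_+^{1/2}$ if $y>0$. Choose the endpoints to avoid the atoms of $\rho$ and, in Case I, of $\nu_\theta$. For large $n$, the eigenvalues of $G^{1/2}$ corresponding to one interval differ by at most $C\sqrt n/M$. Here and below, $C$ does not depend on $M$.

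In this proof $P_k$ denotes the spectral projection of $\tilde G$ for $A_k$, $n_k$ is its rank, and $W(w)$ is computed with these ranks. Blocks of rank zero are dropped. Let $\xi_k$ and $\xi_k^*$ be unit vectors in the range of $P_k$. Apply (A.14) with a block diagonal $R$, and subtract a separate multiple of the identity in each block. For every probability vector $w$ we obtain, on $\mathcal E$,
$$\Big|f\Big(Y,\sum_k\sqrt{w_k}\,\xi_k\Big)-f\Big(Y,\sum_k\sqrt{w_k}\,\xi_k^*\Big)\Big|^2\le\frac{Cn}{M^2}\sum_k|\xi_k-\xi_k^*|^2. \tag{A.16}$$

**Step 2: only the block weights matter.** After possibly merging some blocks, we construct a random probability vector $w$ and a vector $v^*=\sum_k\sqrt{w_k}\,\xi_k^*$ with two properties. Given $(Y,w)$, the $\xi_k^*$ are independent and uniform on their spheres. For a large fixed $M$ and all large $n$, with probability at least $1-\beta/4$,
$$\mathcal E\text{ holds},\qquad|f(Y,v^*)-f(Y,v)|\le\kappa\sqrt{L_n},\qquad W(w)\le(1+2\kappa)L_n. \tag{A.17}$$
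Write $\xi_k=P_kv/|P_kv|$.

*Case I.* Put $w_k=(1-1/M)|P_kv|^2+n_k/(Mn)$, and draw the $\xi_k^*$ independently. Then $|v-\sum_k\sqrt{w_k}\,\xi_k|^2\le2/M$. By (A.15) and (A.16),
$$|f(Y,v^*)-f(Y,v)|\le C\sqrt{n/M}.$$
Since $w_k\ge n_k/(Mn)$, the intervals with $\rho(A_k)=0$ contribute at most $o_P(n)$ to $W(w)$. For the other intervals use Lemma 2 and the fact that grouping cannot increase relative entropy. This gives $W(w)\le n\{I^t(\theta)+1/M+o_P(1)\}$. Hence (A.17) holds for large $M$.

*Case II.* Call $A_k$ thin if $\rho(A_k)\le M^{-3/2}$. Merge all thin intervals, together with one of least mass among the others, into a single set $A_\circ$. Then $\rho(A_\circ)>0$. Also $\rho(A_\circ)\to0$ as $M\to\infty$, since $\rho$ has a nonzero continuous part. Put $w_k=|P_kv|^2$ for the resulting blocks. By (A.6), Taylor expansion and Jensen's inequality,
$$W(w)=\frac{n\theta_n^2}4\Big\{\sum_k\frac{(\int_{A_k}h\,d\rho)^2}{\rho(A_k)}+o_P(1)\Big\}\le L_n^t+o_P(L_n).$$
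Let $\mathcal E'$ be the event that $\mathcal E$ holds and that $n_k\ge n\rho(A_k)/2$ and $w_k\le2n_k/n$ for all blocks. It is determined by $(Y,w)$, and its probability tends to one.

Consider a law with a smooth positive density on the unit sphere of $\mathbb R^r$, $r\ge3$. Its squared 2-Wasserstein distance to the uniform law is at most $(r-2)^{-2}$ times its Fisher information. This combines the logarithmic Sobolev inequality of Bakry and Émery (1985) with the transport inequality of Otto and Villani (2000).

Condition on $(Y,w)$ in $\mathcal E'$. As in Talagrand (1996), proceed block by block, coupling the conditional law of $\xi_k$ given its predecessors with a uniform $\xi_k^*$. The $\xi_k^*$ are then independent. The score of that conditional law is a conditional expectation of the joint score in $\xi_k$, which has norm at most $\sqrt{w_k}\,|P_kS|$. Therefore
$$E(|\xi_k-\xi_k^*|^2\mid Y,w)\le\frac{w_k}{(n_k-2)^2}E(|P_kS|^2\mid Y,w).$$

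Use (A.15) to move the merged block and (A.16) to move the others. This gives
$$
\begin{aligned}
E\big[|f(Y,v^*)-f(Y,v)|^2;\mathcal E'\big]
&\le Cn\,E\Big[w_\circ|\xi_\circ-\xi_\circ^*|^2+M^{-2}\sum_{k\ne\circ}|\xi_k-\xi_k^*|^2;\ \mathcal E'\Big]\\
&\le Cn^{-1}\big(E|P_\circ S|^2+M^{-1/2}E|S|^2\big)\\
&\le Cn\theta_n^2\{\rho(A_\circ)^{1/2}+M^{-1/2}\}.
\end{aligned}
$$
The last step uses Lemma 4 twice, with $\chi=1$ and with a continuous $\chi\ge1_{A_\circ}$ such that $\int\chi^2d\rho\le2\rho(A_\circ)$. Markov's inequality gives (A.17) for large $M$.

**Step 3: comparison with a sample that has no change.** Let $\varrho>0$ be independent of everything else, with $n\varrho^2\sim\chi_n^2$. Put $Y^\varrho=Z+\varrho v\eta'$. The vector $\varrho v$ is $N_n(0,I_n/n)$. Given the signs of $\eta$, the rows of $Y^\varrho$ are therefore independent $N_p(0,\Sigma-tI_p+\eta\eta'/n)$. For an independent uniform vector $u$, the size condition gives
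$$E\phi(Y^\varrho,u)\le\alpha. \tag{A.18}$$

We claim that $\sup_u|f(Y^\varrho,u)-f(Y,u)|=O_P(1)$. Note that $\varrho-1=O_P(n^{-1/2})$. If $y>0$, then $\|Y^\varrho-Y\|_F=|\varrho-1||\eta|=O_P(1)$. If $y=0$, the two Gram matrices differ by $O_P(\sqrt p)$ in Frobenius norm, by (A.1). Their eigenvalues exceed $cp$ with probability tending to one. Their square roots then differ by $O_P(1)$, and (A.13) applies.

By (A.12), $f(Y,v)\ge\Phi^{-1}(\beta/2)$ with probability at least $\beta/2$. Put
$$\Pi=P\{f(Y,v^*)\ge-2\kappa\sqrt{L_n}\mid Y,w\}.$$
Let $\mathcal G$ be the event that $\mathcal E$ holds, $W(w)\le(1+2\kappa)L_n$, and $\sup_u|f(Y^\varrho,u)-f(Y,u)|\le\kappa\sqrt{L_n}$. The first two requirements are determined by $(Y,w)$, and the third has probability tending to one. So (A.17) gives $E(\Pi1_{\mathcal G})\ge\beta/5$ for large $n$.

Now condition on everything except $u$. The block directions of $u$ are uniform and independent of one another and of its block lengths. By Proposition 1(b), with probability at least $\Pi(c/n)^Me^{-W(w)}$, the vector $u$ lies within $1/n$ of a unit vector at which $f(Y,\cdot)\ge-2\kappa\sqrt{L_n}$. On $\mathcal G$, (A.15) then gives $f(Y^\varrho,u)\ge-4\kappa\sqrt{L_n}$. By (A.18),
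$$\alpha\ge(\beta/5)(c/n)^Me^{-(1+2\kappa)L_n}\,\Phi(-4\kappa\sqrt{L_n}).$$
Since $\log n=o(L_n)$, we get $-\log\alpha\le\{1+2\kappa+8\kappa^2+o(1)\}L_n$. This contradicts the choice of $\kappa$. ∎

### A.7. Proof of Theorem 2

Put $\theta^*=D\Delta^2/\sqrt{Hp}$. If $d/D\to s\in(0,\infty)$, then $d$ post-change observations give $\theta_n\sim s\theta^*$. This is Case I when $\ell>0$ and Case II when $\ell=0$. By Proposition 2, $L_n/\log\gamma$ has a limit, which is below one if $s<1$ and above one if $s>1$. Fix $\varepsilon\in(0,1)$.

**Lower bound.** Let $T\in\mathcal C_\gamma$, $\tau=H$ and $d=\lfloor(1-\varepsilon)D\rfloor$. The event $\{T\le d\}$ depends on the first $H+d$ observations. These are equivalent to their mean $\bar X$ and an independent matrix $Y=Z+v\eta'$, where $n=H+d-1$ and $\eta=\{Hd/(H+d)\}^{1/2}\delta$.

Give $\mu_0$ the prior $N_p(0,s^2I_p)$. For fixed $H$, the law of $\bar X$ approaches $N_p(0,s^2I_p)$ in total variation as $s\to\infty$. This holds uniformly over the two compact parameter sets in Theorem 3(b). Choose $s$ so that the distance is at most $H/\gamma$.

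Replacing $\bar X$ by an independent $N_p(0,s^2I_p)$ vector turns $\{T\le d\}$ into a randomized test based on $Y$. Its size is at most $3H/\gamma=\gamma^{-1+o(1)}$. By Theorem 3(b), its average power tends to zero. Hence there are $\mu_0$ and $O$ for which $P_\tau(T\le d)\to0$, and so $\mathcal D(T)\ge\{1-\varepsilon-o(1)\}D$.

**Upper bound.** We have $\lambda_\gamma\sim\log\gamma$. Recall the alarm probability $q\le1/(2\gamma)$ from Section A.2. Merge all groups but the first, and apply Proposition 1(b) with $W(w)=\lambda_\gamma+1$. This gives $q\ge(c/n)^2e^{-\lambda_\gamma-1}=\gamma^{-1-o(1)}$.

We first remove the conditioning. Put $s_k=P_\infty(T^*>k)$, with $s_k=1$ for $k\le0$. Disjoint windows are independent, so $s_{k-H}-s_k\le Hq\,s_{k-2H}$. Since $Hq\le1/4$ for large $H$, induction gives $s_k\ge s_{k-H}/2$.

Let $\tau=H+k$, and let $T'$ be the first $j\ge1$ such that the window at time $k+j$ triggers an alarm. The law of $T'$ does not depend on $k$, $\mu_0$ or $O$. It is independent of $\{T^*>k-H\}$, and it equals $T^*-k$ on $\{T^*>k\}$. Hence $\mathcal D(T^*)\le d_1+2E(T'-d_1)_+$ for every $d_1$.

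Let $\beta(d)=P\{W(Y_{k+d},v_d)\le\lambda_\gamma\}$. The windows at times $k+2H,k+3H,\ldots$ are independent of each other and of the window at time $k+d$ for $d<H$. Each of them triggers an alarm with probability $q$. Therefore, for $d_1\le d_2<H$,
$$\mathcal D(T^*)\le d_1+2d_2\beta(d_1)+4H\beta(d_2)/q. \tag{A.19}$$

Take $d_1=\lceil(1+\varepsilon)D\rceil$ and $d_2=\lceil C_2D\rceil$. Theorem 3(a) gives $\beta(d_1)\to0$. It remains to show that $\beta(d_2)=O(\gamma^{-2})$ when $C_2$ is a large constant. Below, $\theta_n\sim C_2\theta^*$, and the other constants do not depend on $C_2$.

Suppose $\ell>0$. By (A.1) and (A.2), $\|\tilde G-\theta_nvv'\|\le C\sqrt{\theta_n}$ with probability $1-O(\gamma^{-2})$. The leading eigenvector $e$ then satisfies $(e'v)^2\ge1-C/\sqrt{\theta_n}$. Merging all groups but the first gives
$$2W/n\ge(1-n_1/n)\log(\sqrt{\theta_n}/C)-\log2.$$
Since $n_1/n\to0$ and $\lambda_\gamma/n\to\ell$, we get $W>\lambda_\gamma$ for large $C_2$.

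Suppose $\ell=0$. Use (A.1), (A.2), inequality (A.3) with $N=\tilde G_0$, and the sub-Gaussian tail of $v'\zeta$ given $\zeta$. For a constant $B$, with probability at least $1-Ce^{-cn\theta_n^2}$,
$$\|\tilde G\|\le B\qquad\text{and}\qquad\int x\,d(\nu_n-\rho_n)\ge\theta_n/2.$$
Take a smooth compactly supported $\chi$ with $\chi(x)=x$ on $[-B,B]$. By (A.11) and Lemma 1, outside a further event of probability $2e^{-n\theta_n^2}$ we have $\int\underline\chi\,d(\nu_n-\rho_n)\ge\theta_n/4$. Hence $\sum_k|w_k-n_k/n|\ge\theta_n/(4B)$, and Pinsker's inequality gives $W\ge cn\theta_n^2$. Since $n\theta_n^2\sim4C_2^2(\log\gamma)/J$, a large $C_2$ again suffices.

Thus (A.19) gives $\mathcal D(T^*)\le\{1+\varepsilon+o(1)\}D$. Since $T^*\in\mathcal C_\gamma$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.8. Proof of Corollary 1

Let $\Sigma=I_p$ and $0\le y\le1$. By (3.2) and (A.9), the support of $\rho$ is parametrized by $x=y+2\cos\omega$ with $0\le\omega\le\pi$, and
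$$a=e^{-\mathrm i\omega},\qquad b=y,\qquad d\rho=\frac{2\sin^2\omega}{\pi|1+ye^{\mathrm i\omega}|^2}\,d\omega.$$
Use the expansion $\sin\omega/|1+ye^{\mathrm i\omega}|^2=\sum_{j\ge1}(-y)^{j-1}\sin j\omega$, and pass to the limit when $y=1$. It gives
$$\int\cos\omega\,d\rho=-y/2,\qquad\int\cos j\omega\,d\rho=(y^2-1)(-y)^{j-2}/2\quad(j\ge2).$$
For $\theta\le1$, insert $\log|1-\theta a|=-\sum_{j\ge1}\theta^j\cos(j\omega)/j$ in (3.3). For $\theta>1$, use $|1-\theta a|=\theta|1-a/\theta|$. This proves (b), and at $y=0$ it gives $I=i$.

For $y=0$ and general $\Sigma$, equation (3.2) depends on $F$ only through $m_2$, and $a=g$. By scaling, $I(\theta)=i(\theta/\sqrt{m_2})$. Also $J=1/m_2$, $\operatorname{tr}(\Sigma^2)\sim pm_2$, and $i(s)<s^2/4$ for $s>1$. This proves (a).

The limit in (c) and the equality case follow from (3.4) and Proposition 2. For $y>1$, the atom alone contributes $(1-y^{-2})y^{-2}(\int\sigma^{-1}d\Theta)^2$ to $J$. If $\Theta=F$ puts equal mass on two points whose ratio is large, then $Jm_2$ is arbitrarily large. ∎

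## Reference

Baik, J., Ben Arous, G. and Péché, S. (2005), "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *The Annals of Probability*, 33, 1643-1697.

Bakry, D. and Émery, M. (1985), "Diffusions hypercontractives," *Séminaire de Probabilités XIX*, 177-206.

Bartlett, M. S. (1937), "Properties of sufficiency and statistical tests," *Proceedings of the Royal Society A*, 160, 268-282.

Chan, H. P. (2017), "Optimal sequential detection in multi-stream data," *The Annals of Statistics*, 45, 2736-2763.

Chen, Y., Wang, T. and Samworth, R. J. (2022), "High-dimensional, multiscale online changepoint detection," *Journal of the Royal Statistical Society, Series B*, 84, 234-266.

Gamboa, F., Nagel, J. and Rouault, A. (2016), "Sum rules via large deviations," *Journal of Functional Analysis*, 270, 509-559.

Hoeffding, W. (1965), "Asymptotically optimal tests for multinomial distributions," *The Annals of Mathematical Statistics*, 36, 369-401.

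Lai, T. L. (1998), "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, 44, 2917-2929.

Langsrud, Ø. (2005), "Rotation tests," *Statistics and Computing*, 15, 53-60.

Laurent, B. and Massart, P. (2000), "Adaptive estimation of a quadratic functional by model selection," *The Annals of Statistics*, 28, 1302-1338.

Läuter, J. (1996), "Exact t and F tests for analyzing studies with multiple endpoints," *Biometrics*, 52, 964-970.

Lelarge, M. and Miolane, L. (2019), "Fundamental limits of symmetric low-rank matrix estimation," *Probability Theory and Related Fields*, 173, 859-929.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020), "An adaptable generalization of Hotelling's $T^2$ test in high dimension," *The Annals of Statistics*, 48, 1815-1847.

Li, J. (2021), "Max-type and sum-type procedures for online change-point detection in the mean of high-dimensional data," arXiv:2107.11931.

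Liu, J., van Handel, R. and Verdú, S. (2020), "Second-order converses via reverse hypercontractivity," *Mathematical Statistics and Learning*, 2, 103-163.

Lorden, G. (1971), "Procedures for reacting to a change in distribution," *The Annals of Mathematical Statistics*, 42, 1897-1908.

Malinas, R., Song, D., Robinson, B. D. and Hero, A. O. (2025), "High-dimensional sequential change detection," arXiv:2502.05377.

Otto, F. and Villani, C. (2000), "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *Journal of Functional Analysis*, 173, 361-400.

Pollak, M. (1985), "Optimal detection of a change in distribution," *The Annals of Statistics*, 13, 206-227.

Pollak, M. and Siegmund, D. (1991), "Sequential detection of a change in a normal mean when the initial value is unknown," *The Annals of Statistics*, 19, 394-416.

Robinson, B. D. and Latimer, V. (2025), "Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions," arXiv:2502.02006.

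Rubio, F. and Mestre, X. (2011), "Spectral convergence for a general class of random matrices," *Statistics and Probability Letters*, 81, 592-602.

Saha, A. and Ramdas, A. (2026), "Non-partitioned e-detectors for nonparametric sequential change detection," arXiv:2607.28322.

Silverstein, J. W. and Bai, Z. D. (1995), "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *Journal of Multivariate Analysis*, 54, 175-192.

Silverstein, J. W. and Choi, S.-I. (1995), "Analysis of the limiting spectral distribution of large dimensional random matrices," *Journal of Multivariate Analysis*, 54, 295-309.

Talagrand, M. (1996), "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, 6, 587-600.

Wang, L. and Paul, D. (2014), "Limiting spectral distribution of renormalized separable sample covariance matrices when $p/n\to0$," *Journal of Multivariate Analysis*, 126, 25-52.

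Wang, P. (2027), "When does covariance adjustment cost power in high-dimensional two-sample mean tests?" arXiv:2612.45183.
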